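\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Entropic optimal transport with an arbitrary Gaussian reference:\\ finiteness, closed form and potentials on Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

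\begin{abstract}
Entropic optimal transport between Gaussian measures has an explicit solution when the reference coupling is Gaussian and its correlation operator has norm less than one. This condition fails for basic references, such as a Hilbert-valued Wiener process whose initial state is rougher than its noise. In this work, we solve the problem for all Gaussian marginals and all Gaussian references on a separable Hilbert space. The cost is finite if and only if the marginals are equivalent to those of the reference and an explicit series $\sum_k e_k$ converges. Whenever it is finite, we give the optimal coupling in closed form, in terms of a possibly unbounded operator. Dual potentials exist if and only if $\sum_k (k+1)e_k$ converges. The finiteness question is also settled for arbitrary, non-Gaussian marginals: up to a factor three, the least relative entropy of a coupling is determined by the two marginal entropies and one unregularized transport cost.
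\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Background.}
Entropic optimal transport selects a coupling of two probability measures by balancing a transport cost against the relative entropy with respect to a reference measure. It became a standard computational tool with \cite{cuturi}, and it is the static form of the Schr\"odinger bridge problem \cite{leonard,nutz}. Explicit solutions are rare, and Gaussian measures supply the main family of them. For a product reference, the solution is known on $\mathbb R^d$ \cite{bojilov,janati,mallasto} and on Hilbert space \cite{minh,yun}. References built from invertible linear Gaussian transitions on $\mathbb R^d$ are treated in \cite{akyildiz}.

Our starting point is the main theorem of Freulon, Georgakis and Panaretos \cite[Thm.~3.1]{fgp}. It gives the optimal coupling for centered, non-singular Gaussian marginals on $\mathbb R^d$ and a centered, non-singular Gaussian reference, provided that a certain matrix $M_\eps$ is invertible. The strongest extension we know is due to Georgakis and Panaretos \cite[Thm.~2.4]{gp}. It holds on Hilbert space and needs no such invertibility. The marginals there are centered with injective covariances. The reference is a Gaussian coupling of them whose correlation operator has norm strictly less than one, or an exponential tilt of such a coupling. In this paper we remove all restrictions on the three Gaussian measures.

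\paragraph{Entropic optimal transport.}
Let $H$ be a real separable Hilbert space, of finite or infinite dimension. Write $\Pi(\mu,\nu)$ for the set of couplings of two probability measures $\mu,\nu$ on $H$. Given $\eps>0$ and a Gaussian measure $\pi_\rf$ on $H\times H$, we study
\begin{equation}\label{eq:problem}
W^\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2\,d\pi(x,y)+2\eps\KL(\pi|\pi_\rf).
\end{equation}
The dependence encoded in $\pi_\rf$ is described by its correlation operator $R$, which is a contraction. The case $\|R\|=1$ arises naturally in dynamic settings. If $\pi_\rf$ is the law of $(Z,Z+Z')$, with $Z$ and $Z'$ independent, then $\|R\|=1$ unless the covariance of $Z$ is dominated by a multiple of that of $Z'$. Two adjacent segments of a continuous Gaussian process also have $\|R\|=1$, unless their common endpoint is deterministic.

Three difficulties appear when $\|R\|=1$. First, every coupling may have infinite entropy even though both marginals have finite entropy. Second, the operator $R(I-R^*R)^{-1}$, on which the known formulas rest, is unbounded or undefined. Third, the optimal coupling may have no dual potentials, in which case it cannot be found by solving the Schr\"odinger system. That entropy minimizers can fail to factorize has been known since \cite{follmer,ruschendorf}. We determine exactly when this happens for Gaussian measures.

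\paragraph{Outline and contributions.}
Section \ref{sec:statement} reduces the Gaussian problem to an optimization over operators. Section \ref{sec:closed} contains the main results. Theorem \ref{thm:main} gives a necessary and sufficient condition for the cost to be finite, and the optimal coupling whenever it is. Theorem \ref{thm:dual} gives a necessary and sufficient condition for potentials to exist. Section \ref{sec:finite} proves the finiteness criterion. It does so through Theorem \ref{thm:general}, a dimension-free two-sided bound that holds for all marginals, Gaussian or not. Section \ref{sec:traj} applies the results to references from trajectory reconstruction. Appendix \ref{app:dual} contains the proofs on potentials, and Appendix \ref{app:aux} the auxiliary results.

\paragraph{Notation.}
We write $N(x,A)$ for the Gaussian measure with mean $x$ and covariance $A$. For measures, $\gamma\sim\gamma'$ means mutual absolute continuity. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_\HS$. We set $|R|:=(R^*R)^{1/2}$ and $(p\otimes q)h:=\langle q,h\rangle p$. For a Hilbert space $\mathcal H$, the set $\mathcal G(\mathcal H)$ consists of the positive, boundedly invertible operators $S$ such that $S-I$ is Hilbert--Schmidt. For these, $\Ent(S):=\tr(S-I-\log S)$ is finite and non-negative.

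\section{Statement of the problem and operator reduction}\label{sec:statement}

\subsection{Statement of the problem}

Throughout, $\pi_\rf$ is an arbitrary Gaussian measure on $H\times H$. Its marginals are $\mu_\rf=N(x_\rf,A_\rf)$ and $\nu_\rf=N(y_\rf,B_\rf)$. Let $H_1$ and $H_2$ be the closures of the ranges of $A_\rf$ and $B_\rf$. By Baker's theorem \cite{baker}, the cross-covariance of $\pi_\rf$ equals $A_\rf^{1/2}RB_\rf^{1/2}$ for a unique contraction $R:H_2\to H_1$. We introduce
\[
D:=(I-R^*R)^{1/2},\qquad D_*:=(I-RR^*)^{1/2},\qquad H_0:=\overline{\ran D},\qquad J:=A_\rf^{1/2}B_\rf^{1/2}.
\]
Here $J$ is viewed as a trace-class operator from $H_2$ to $H_1$. Functional calculus gives
\begin{equation}\label{eq:intertwine}
RD=D_*R,\qquad DR^*=R^*D_*.
\end{equation}
Hence $R$ maps $\ker D$ isometrically onto $\ker D_*$. It also maps $H_0$ into $\overline{\ran D_*}$, and $R^*$ maps $\overline{\ran D_*}$ into $H_0$. For $p=1,2$, the symbol $D^{-p}$ denotes the inverse of $D^p:H_0\to\ran D^p$, which may be unbounded.

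We begin with a standard reduction to Gaussian couplings.

\begin{lem}\label{lem:exist}
If $W^\eps(\mu,\nu)<\infty$, then \eqref{eq:problem} has a unique minimizer $\pi_\eps$. If moreover $\mu$ and $\nu$ are Gaussian, then $\pi_\eps$ is Gaussian and $\pi_\eps\sim\pi_\rf$. In particular, $\mu\sim\mu_\rf$ and $\nu\sim\nu_\rf$.
\end{lem}

\begin{proof}
The set $\Pi(\mu,\nu)$ is convex and weakly compact. The objective is lower semicontinuous, and strictly convex where it is finite. This gives the first claim.

Let the marginals be Gaussian, and let $\pi'$ be the Gaussian measure with the mean and covariance of $\pi_\eps$. It is a coupling with the same transport cost. Take finite-rank orthogonal projections $p_k$ increasing to the identity of $H\times H$. The image $p_k\#\pi_\eps$ is absolutely continuous with respect to $p_k\#\pi_\rf$, which has a quadratic log-density on its affine support. The maximum entropy property of Gaussian laws therefore gives
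\[
\KL(p_k\#\pi'|p_k\#\pi_\rf)\le\KL(p_k\#\pi_\eps|p_k\#\pi_\rf).
\]
Letting $k\to\infty$ yields $\KL(\pi'|\pi_\rf)\le\KL(\pi_\eps|\pi_\rf)$, so $\pi'=\pi_\eps$. Equivalence follows from Theorem \ref{thm:fh}.
\end{proof}

\subsection{Operator reduction}

We work in coordinates in which the reference is a white noise. The formulas
\[
\xi(A_\rf^{1/2}u):=\langle u,x-x_\rf\rangle,\qquad \eta(B_\rf^{1/2}v):=\langle v,y-y_\rf\rangle
\]
extend to isometries $\xi:H_1\to L^2(\mu_\rf)$ and $\eta:H_2\to L^2(\nu_\rf)$. Under $\pi_\rf$ we have $\E[\xi(u)\eta(v)]=\langle u,Rv\rangle$. The variable $\omega(Dv):=\eta(v)-\xi(Rv)$ is then independent of $\xi$ and has variance $\|Dv\|^2$, so $\omega$ extends isometrically to $H_0$. Consequently
\[
\zeta(u,z):=\xi(u)+\omega(z)
\]
is an isometry from $\mathcal H:=H_1\oplus H_0$ onto the closure in $L^2(\pi_\rf)$ of the centered continuous linear functionals. We have $\xi=\zeta\circ\iota_1$ and $\eta=\zeta\circ\iota_2$, for the isometries
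\[
\iota_1u:=(u,0),\qquad \iota_2v:=(Rv,Dv).
\]

Let $\mu=N(x_\mu,A)\sim\mu_\rf$ and $\nu=N(y_\nu,B)\sim\nu_\rf$. By Theorem \ref{thm:fh}, there are unique $m\in H_1$, $n\in H_2$, $a\in\mathcal G(H_1)$ and $b\in\mathcal G(H_2)$ such that
\[
x_\mu=x_\rf+A_\rf^{1/2}m,\quad A=A_\rf^{1/2}aA_\rf^{1/2},\qquad y_\nu=y_\rf+B_\rf^{1/2}n,\quad B=B_\rf^{1/2}bB_\rf^{1/2}.
\]
Propagating $\mu$ through the transition kernel of $\pi_\rf$ gives the Gaussian measure whose parameters, in place of $n$ and $b$, are $R^*m$ and $b_0:=R^*aR+D^2\in\mathcal G(H_2)$. The target $\nu$ differs from this prediction by
\begin{equation}\label{eq:delta}
\delta:=n-R^*m,\qquad \Delta:=b-b_0=(b-I)-R^*(a-I)R.
\end{equation}

\begin{lem}\label{lem:reduction}
Let $\mu\sim\mu_\rf$ and $\nu\sim\nu_\rf$ be Gaussian. The Gaussian couplings of $\mu$ and $\nu$ that are equivalent to $\pi_\rf$ are those under which $\zeta$ has mean and covariance
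\begin{equation}\label{eq:S}
h=(m,w),\qquad S=\begin{pmatrix}a&aL^*\\ La&LaL^*+\Omega\end{pmatrix},
\end{equation}
where $w\in H_0$, $L:H_1\to H_0$ is Hilbert--Schmidt, $\Omega\in\mathcal G(H_0)$, and
\begin{equation}\label{eq:constraints}
Dw=\delta,\qquad (R^*+DL)\,a\,(R+L^*D)+D\Omega D=b.
\end{equation}
Such a coupling has cross-covariance $A_\rf^{1/2}cB_\rf^{1/2}$, where $c:=\iota_1^*S\iota_2=a(R+L^*D)$. Its objective value is
\begin{equation}\label{eq:objective}
\|x_\mu-y_\nu\|^2+\tr A+\tr B-2\tr(J^*c)+\eps\big(\|h\|^2+\Ent(S)\big).
\end{equation}
\end{lem}

\begin{proof}
By Theorem \ref{thm:fh}, the Gaussian measures equivalent to $\pi_\rf$ are parametrized by $(h,S)\in\mathcal H\times\mathcal G(\mathcal H)$. The first marginal is $\mu$ exactly when $\iota_1^*h=m$ and $\iota_1^*S\iota_1=a$. This is \eqref{eq:S}, with $L=S_{21}a^{-1}$ and $\Omega$ the Schur complement of $a$. The second marginal is $\nu$ exactly when $\iota_2^*h=n$ and $\iota_2^*S\iota_2=b$, which is \eqref{eq:constraints}. Expanding the square in the cost and using \eqref{eq:fh} gives \eqref{eq:objective}.
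\end{proof}

From now on, we regard $L$ as an operator into $H_2$, and we extend $\Omega$ to $H_2$ by the identity on $\ker D$.

\section{Closed form for all Gaussian marginals and references}\label{sec:closed}

For Gaussian $\mu\sim\mu_\rf$ and $\nu\sim\nu_\rf$, the primal and dual problems are governed by a single sequence. With $\delta$ and $\Delta$ as in \eqref{eq:delta}, set
\begin{equation}\label{eq:series}
e_k:=\big\||R|^k\delta\big\|^2+\big\||R|^k\Delta|R|^k\big\|_\HS^2,\qquad
\mathcal E_1:=\sum_{k\ge0}e_k,\qquad \mathcal E_2:=\sum_{k\ge0}(k+1)e_k .
\end{equation}
For $p=1,2$, define the vector space
\[
\mathcal D_p:=\{D^pZ+Z^*D^p:\ Z\text{ Hilbert--Schmidt on }H_2\}.
\]
Lemma \ref{lem:range} shows that
\begin{equation}\label{eq:rangecrit}
\mathcal E_p<\infty\quad\Longleftrightarrow\quad \delta\in\ran D^p\ \text{ and }\ \Delta\in\mathcal D_p .
\end{equation}

\subsection{The primal problem}

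The directions in which the reference ties $y$ to $x$ deterministically correspond to the closed subspaces
\[
E_1:=a^{1/2}\ker D_*\subset H_1,\qquad E_2:=b^{1/2}\ker D\subset H_2 .
\]
Let $P_i$ be the orthogonal projection of $H_i$ onto $E_i^\perp$. We define an operator from $E_2^\perp=b^{-1/2}H_0$ to $E_1^\perp$ by
\begin{equation}\label{eq:N}
N_\eps:=P_1\,a^{1/2}\big(J+\eps RD^{-2}\big)\,b^{1/2},\qquad \dom N_\eps:=b^{-1/2}\ran D^2 .
\end{equation}
It is densely defined and may be unbounded. We can now state the main result.

\begin{thm}\label{thm:main}
Let $\mu=N(x_\mu,A)$ and $\nu=N(y_\nu,B)$ be any Gaussian measures on $H$, let $\pi_\rf$ be any Gaussian measure on $H\times H$, and let $\eps>0$.
\begin{enumerate}
\item[(i)] $W^\eps(\mu,\nu)$ is finite if and only if $\mu\sim\mu_\rf$, $\nu\sim\nu_\rf$ and $\mathcal E_1<\infty$.
\item[(ii)] In that case $N_\eps$ is closed, and the unique solution of \eqref{eq:problem} is
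\[
\pi_\eps=N\left(\begin{pmatrix}x_\mu\\ y_\nu\end{pmatrix},\begin{pmatrix}A&C_\eps\\ C_\eps^*&B\end{pmatrix}\right),\qquad C_\eps=A_\rf^{1/2}a^{1/2}\,V_\eps\,b^{1/2}B_\rf^{1/2},
\]
where
\begin{equation}\label{eq:V}
V_\eps=a^{1/2}Rb^{-1/2}(I-P_2)+N_\eps\left[\Big(N_\eps^*N_\eps+\frac{\eps^2}{4}I\Big)^{1/2}+\frac\eps2I\right]^{-1}P_2 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}[The Euclidean formula]
Let $H=\mathbb R^d$, and suppose that $A$, $B$ and the covariance $\Sigma$ of $\pi_\rf$ are non-singular. Then $\|R\|<1$, the conditions in (i) hold, and $P_1=P_2=I$. Put $G_1=A_\rf^{1/2}a^{1/2}$, $G_2=B_\rf^{1/2}b^{1/2}$ and $M_\eps=I-\eps(\Sigma^{-1})_{12}$. Block inversion gives $N_\eps=G_1^*M_\eps G_2$. Since $G_1G_1^*=A$ and $G_2G_2^*=B$, we obtain
\[
C_\eps=\left[\Big(AM_\eps BM_\eps^*+\frac{\eps^2}4I\Big)^{1/2}+\frac\eps2I\right]^{-1}AM_\eps B .
\]
For invertible $M_\eps$, this is \cite[Thm.~3.1]{fgp}.
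\end{rem}

\begin{rem}[Strictly contractive references]\label{rem:gp}
For $\|R\|<1$ and $a=b=I$, formula \eqref{eq:V} is that of \cite{gp}, and the scalar function applied to $N_\eps$ is the shrinkage function of \cite{yun}. The paper \cite{gp} also allows the reference to be tilted by $\exp(f(x)+g(y)+\langle x,Ty\rangle)$, with $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $T$ bounded. As observed there, a tilt only adds a constant and a bilinear term to the objective. Our proof covers it too, with $J$ replaced by $A_\rf^{1/2}(I+\eps T)B_\rf^{1/2}$.

The new case is $\|R\|=1$, and no Gaussian reference with $\|R\|=1$ belongs to the tilted class of \cite{gp}. Indeed, $\|R\|<1$ means that for some $\kappa>0$,
\[
\Var\big(\langle u,x\rangle+\langle v,y\rangle\big)\ge\kappa\big(\Var\langle u,x\rangle+\Var\langle v,y\rangle\big)\qquad\text{for all }u,v\in H .
\]
By Theorem \ref{thm:fh}, this property passes to every equivalent Gaussian measure. Every member of the class of \cite{gp} is equivalent to a Gaussian measure that has it.
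\end{rem}

The optimal value follows from the theorem. In the formula below, each term is finite on its own.

\begin{cor}\label{cor:value}
Under the conditions of Theorem \ref{thm:main}(i), there is a unique $\Omega_\eps\in\mathcal G(H_0)$ such that $D\Omega_\eps D=b^{1/2}(I-V_\eps^*V_\eps)b^{1/2}$, and
\begin{align*}
W^\eps(\mu,\nu)={}&\|x_\mu-y_\nu\|^2+\tr A+\tr B-2\tr C_\eps+\eps\big(\|m\|^2+\Ent(a)\big)\\
&+\eps\Big(\|D^{-1}\delta\|^2+\big\|D^{-1}\big(b^{1/2}V_\eps^*-R^*a^{1/2}\big)\big\|_\HS^2+\Ent(\Omega_\eps)\Big).
\end{align*}
\end{cor}

Part (i) of the theorem is proved in Section \ref{sec:finite}. For part (ii), we need a first-order condition. When $\|R\|=1$, an arbitrarily small perturbation of the cross-covariance can destroy positivity. We therefore perturb $S$ instead, along directions that neither marginal detects. The resulting equation involves only bounded operators.

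\begin{prop}\label{prop:EL}
Let $\mu,\nu$ be Gaussian with $W^\eps(\mu,\nu)<\infty$. The parameters $L,\Omega$ of $\pi_\eps$ satisfy
\begin{equation}\label{eq:EL}
D_*\big(L^*\Omega^{-1}-\eps^{-1}JD\big)=R\big(I-\Omega^{-1}\big).
\end{equation}
\end{prop}

\begin{proof}
Take $u\in\overline{\ran D_*}$ and $z\in H_0$, and consider the vectors $p=(D_*u,-R^*u)$ and $q=(0,z)$ of $\mathcal H$. We have $\iota_1^*q=0$, and $\iota_2^*p=R^*D_*u-DR^*u=0$ by \eqref{eq:intertwine}. For small $|t|$, the operator $S_t=S+t(p\otimes q+q\otimes p)$ therefore lies in $\mathcal G(\mathcal H)$ and satisfies $\iota_1^*S_t\iota_1=a$ and $\iota_2^*S_t\iota_2=b$. So $(h,S_t)$ defines a coupling, and its operator $c$ is that of $\pi_\eps$ plus $t\,(D_*u)\otimes(Dz)$.

The derivative of $\Ent$ at $S$ in a finite-rank direction $\Xi$ is $\tr((I-S^{-1})\Xi)$. Differentiating \eqref{eq:objective} at $t=0$ thus gives
\[
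\eps\langle p,(I-S^{-1})q\rangle=\langle u,D_*JDz\rangle .
\]
Block inversion of \eqref{eq:S} yields
\begin{equation}\label{eq:Sinv}
S^{-1}=\begin{pmatrix}a^{-1}+L^*\Omega^{-1}L&-L^*\Omega^{-1}\\ -\Omega^{-1}L&\Omega^{-1}\end{pmatrix}.
\end{equation}
Hence $\langle p,(I-S^{-1})q\rangle=\langle u,D_*L^*\Omega^{-1}z-R(I-\Omega^{-1})z\rangle$. Both sides of \eqref{eq:EL} map $H_0$ into $\overline{\ran D_*}$, so they agree on $H_0$. Both vanish on $\ker D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Assume $W^\eps(\mu,\nu)<\infty$. By Lemmas \ref{lem:exist} and \ref{lem:reduction}, it suffices to show that
\[
V:=a^{-1/2}cb^{-1/2}=a^{1/2}(R+L^*D)b^{-1/2}
\]
is given by \eqref{eq:V}. The second constraint in \eqref{eq:constraints} reads
\begin{equation}\label{eq:defect}
b^{1/2}(I-V^*V)b^{1/2}=D\Omega D .
\end{equation}

\emph{Step 1: the deterministic directions.} By \eqref{eq:defect}, $V$ is a contraction and $\ker(I-V^*V)=E_2$. For $v\in\ker D$ we have $Vb^{1/2}v=a^{1/2}Rv$. Thus $V$ coincides with $a^{1/2}Rb^{-1/2}$ on $E_2$, and it maps $E_2$ onto $E_1$. It follows that $V^*E_1=V^*VE_2=E_2$, so $V$ maps $E_2^\perp$ into $E_1^\perp$. Let $V_0:E_2^\perp\to E_1^\perp$ be this restriction. The operator $I-V_0^*V_0$ is injective and has the same range as $I-V^*V$.

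\emph{Step 2: the domain.} For $z\in H_2$, we claim that
\begin{equation}\label{eq:ranges}
z\in\ran D\quad\Longleftrightarrow\quad Rz\in\ran D_* .
\end{equation}
The direct implication follows from \eqref{eq:intertwine}. Conversely, if $Rz=D_*u$, then $z=D^2z+R^*D_*u=D(Dz+R^*u)$.

Applying \eqref{eq:EL} to the vector $\Omega z$ gives
\begin{equation}\label{eq:EL2}
Rz+D_*L^*z=R\Omega z+\eps^{-1}D_*JD\Omega z .
\end{equation}
So $Rz-R\Omega z\in\ran D_*$ for every $z$. By \eqref{eq:ranges}, $z\in\ran D$ if and only if $\Omega z\in\ran D$. As $\Omega$ is invertible, $\Omega(\ran D)=\ran D$, and therefore $\ran(D\Omega D)=\ran D^2$. With \eqref{eq:defect}, this shows that
\begin{equation}\label{eq:domain}
\ran(I-V_0^*V_0)=b^{-1/2}\ran D^2=\dom N_\eps .
\end{equation}

\emph{Step 3: the equation for $V_0$.} Let $v\in H_2$. By Step 2, $\Omega Dv=Dv'$ for some $v'\in H_0$, and then $v'=D^{-2}(D\Omega Dv)$. Taking $z=Dv$ in \eqref{eq:EL2} and using \eqref{eq:intertwine}, we get
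\[
D_*(R+L^*D)v=D_*\big(Rv'+\eps^{-1}JD\Omega Dv\big).
\]
In other words,
\[
\eps(R+L^*D)v-(J+\eps RD^{-2})D\Omega Dv\in\ker D_* .
\]
The operator $P_1a^{1/2}$ vanishes on $\ker D_*$. Applying it and using \eqref{eq:defect} gives $\eps P_1Vb^{1/2}v=N_\eps(I-V^*V)b^{1/2}v$. Together with \eqref{eq:domain}, this proves
\begin{equation}\label{eq:NV}
N_\eps=\eps V_0(I-V_0^*V_0)^{-1},
\end{equation}
with equality of domains.

\emph{Step 4: inversion.} Let $V_0=U|V_0|$ be the polar decomposition, and let $\varphi(t)=t/(1-t^2)$. Since $1$ is not an eigenvalue of $|V_0|$, the operator $\varphi(|V_0|)$ is self-adjoint on the domain \eqref{eq:domain}. Moreover $U$ is isometric on its range. By \eqref{eq:NV}, $N_\eps=\eps U\varphi(|V_0|)$. Hence $N_\eps$ is closed and $N_\eps^*N_\eps=\eps^2\varphi(|V_0|)^2$. The identity $(\varphi(t)^2+\frac14)^{1/2}+\frac12=(1-t^2)^{-1}$ on $[0,1)$ then gives
\[
\left[\Big(N_\eps^*N_\eps+\frac{\eps^2}4I\Big)^{1/2}+\frac\eps2I\right]^{-1}=\eps^{-1}(I-V_0^*V_0).
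\]
Composing with $N_\eps$ yields $V_0$, by \eqref{eq:NV}. With Step 1, this is \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
By \eqref{eq:defect} we may take $\Omega_\eps=\Omega$. It is unique because $D$ is injective with dense range on $H_0$. We also have $w=D^{-1}\delta$ and $DLa^{1/2}=b^{1/2}V_\eps^*-R^*a^{1/2}$. Under $\pi_\eps$ and conditionally on $\xi$, the process $\omega$ has mean $w+L(\xi-m)$ and covariance $\Omega$. The chain rule for relative entropy thus gives $\Ent(S)=\Ent(a)+\|La^{1/2}\|_\HS^2+\Ent(\Omega)$. It remains to substitute these expressions in \eqref{eq:objective}.
\end{proof}

\subsection{The dual variables}

We say that $\pi_\eps$ \emph{admits potentials} if there are Borel functions $f,g:H\to\mathbb R$ such that
\begin{equation}\label{eq:potentials}
\frac{d\pi_\eps}{d\pi_\rf}(x,y)=\exp\left(\frac{f(x)+g(y)-\|x-y\|^2}{2\eps}\right)\qquad\pi_\rf\text{-almost surely}.
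\end{equation}
No integrability is required of $f$ and $g$. In the setting of \cite{fgp}, quadratic potentials always exist. In general, their existence is decided by the second series in \eqref{eq:series}. In the next statement, $\mathcal Q(\Lambda)$ is the centered quadratic form in $\zeta$ with kernel $\Lambda$, as defined in Appendix \ref{app:aux}.

\begin{thm}\label{thm:dual}
Let $\mu$, $\nu$ and $\pi_\rf$ be Gaussian, with $W^\eps(\mu,\nu)<\infty$. Then $\pi_\eps$ admits potentials if and only if $\mathcal E_2<\infty$. In that case, there are vectors $u,v$ and self-adjoint Hilbert--Schmidt operators $\phi,\psi$ such that
\[
\log\frac{d\pi_\eps}{d\pi_\rf}=\frac{\langle x-x_\rf,y-y_\rf\rangle}{\eps}+\Big[\xi(u)+\tfrac12\mathcal Q(\iota_1\phi\iota_1^*)\Big]+\Big[\eta(v)+\tfrac12\mathcal Q(\iota_2\psi\iota_2^*)\Big]+\mathrm{const},
\]
and $D\psi D=I-\Omega_\eps^{-1}$. The first bracket is a function of $x$ and the second is a function of $y$.
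\end{thm}

In particular, the existence of potentials does not depend on $\eps$. The proof is in Appendix \ref{app:dual}. We first show that measurable potentials can be replaced by quadratic ones. We then reduce the Riccati equation for $\psi$ to a linear equation.

\section{Finiteness of the cost and classes of reference couplings}\label{sec:finite}

\subsection{Arbitrary marginals}

In this subsection, $\mu$ and $\nu$ are any Borel probability measures on $H$. Under $\pi_\rf$, the conditional law $q_x$ of $y$ given $x$ is Gaussian with covariance $B_\rf^{1/2}D^2B_\rf^{1/2}$. Its Cameron--Martin norm is
\[
|h|_{\mathrm c}:=\min\{\|z\|:\ z\in H_2,\ B_\rf^{1/2}Dz=h\},\qquad \min\emptyset:=\infty .
\]
This function has compact sublevel sets in $H$, so it is lower semicontinuous. For $\mu\ll\mu_\rf$, let $\mu q:=\int q_x\,d\mu(x)$ and
\[
\mathcal T:=\inf_{\gamma\in\Pi(\mu q,\nu)}\frac12\int|y'-y|_{\mathrm c}^2\,d\gamma(y,y').
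\]
Set $\mathcal T:=\infty$ otherwise. Finally, let
\[
k_\mu:=\KL(\mu|\mu_\rf),\qquad k_\nu:=\KL(\nu|\nu_\rf),\qquad \mathcal K:=\inf_{\pi\in\Pi(\mu,\nu)}\KL(\pi|\pi_\rf).
\]

\begin{thm}\label{thm:general}
For every Gaussian reference and all probability measures $\mu,\nu$ on $H$,
\begin{equation}\label{eq:twosided}
\max\{k_\nu,\ k_\mu+\mathcal T\}\ \le\ \mathcal K\ \le\ 3\max\{k_\nu,\ k_\mu+\mathcal T\}.
\end{equation}
More precisely, if $k_\mu$, $k_\nu$ and $\mathcal T$ are finite, then
\begin{equation}\label{eq:upper}
\mathcal K\le k_\nu+\big(\sqrt{k_\mu}+\|R\|\sqrt{\mathcal T}\big)^2 .
\end{equation}
In particular, $W^\eps(\mu,\nu)$ is finite if and only if $k_\mu$, $k_\nu$ and $\mathcal T$ are all finite.
\end{thm}

\begin{rem}
The upper bound uses a gluing construction familiar from stability theory \cite{eckstein}. Closest to it is \cite[Thm.~1.1]{chiarini}, which bounds the divergence between two optimal plans by a marginal divergence and a Wasserstein distance, assuming that a potential is semiconcave. We compare conditional laws with those of the reference itself, so no such assumption is needed. For references generated by a gradient flow, related upper bounds in terms of the endpoint entropies appear in \cite{conforti,monsaingeon}.
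\end{rem}

\begin{proof}
\emph{Lower bound.} Let $\pi\in\Pi(\mu,\nu)$ have finite divergence, with conditional laws $\pi_x$. Projecting on the second coordinate gives $\KL(\pi|\pi_\rf)\ge k_\nu$. The chain rule gives
\[
\KL(\pi|\pi_\rf)=k_\mu+\int\KL(\pi_x|q_x)\,d\mu(x).
\]
By Theorem \ref{thm:talagrand}, $\KL(\pi_x|q_x)$ dominates the optimal transport cost from $q_x$ to $\pi_x$ for the ground cost $\frac12|y'-y|_{\mathrm c}^2$. For a non-negative lower semicontinuous ground cost, the optimal cost between two mixtures is at most the average of the optimal costs \cite[Thm.~4.8]{villani}. The integral is therefore at least $\mathcal T$.

\emph{Shifting a Gaussian measure.} Let $\gamma$ be Gaussian, and let $\gamma'$ be its translate by a vector of Cameron--Martin norm $r$. Then $\log(d\gamma'/d\gamma)=\ell-r^2/2$, where $\ell$ has law $N(0,r^2)$ under $\gamma$. Let $\kappa$ be a probability measure with $\KL(\kappa|\gamma)<\infty$. The variational formula for relative entropy shows that $\ell\in L^1(\kappa)$, and that $t\int\ell\,d\kappa\le\KL(\kappa|\gamma)+t^2r^2/2$ for all real $t$. So $|\int\ell\,d\kappa|\le r\sqrt{2\KL(\kappa|\gamma)}$, and
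\begin{equation}\label{eq:shift}
\KL(\kappa|\gamma')=\KL(\kappa|\gamma)-\int\ell\,d\kappa+\frac{r^2}2\le\Big(\sqrt{\KL(\kappa|\gamma)}+\frac r{\sqrt2}\Big)^2 .
\end{equation}

\emph{The backward kernel.} Let $(v_j)$ be an orthonormal basis of $H_2$ with $B_\rf v_j=\beta_jv_j$. Under $\pi_\rf$, the conditional law of $x$ given $y$ is $\bar q_y=N(\bar x(y),A_\rf^{1/2}D_*^2A_\rf^{1/2})$, where
\[
\bar x(y)=x_\rf+\sum_j\beta_j^{-1/2}\langle y-y_\rf,v_j\rangle\,A_\rf^{1/2}Rv_j .
\]
The series converges on a Borel set $\mathcal Y$ with $\nu_\rf(\mathcal Y)=1$. If $y,y'\in\mathcal Y$ and $y'-y=B_\rf^{1/2}Dz$, then \eqref{eq:intertwine} gives
\[
\bar x(y')-\bar x(y)=A_\rf^{1/2}RDz=A_\rf^{1/2}D_*Rz .
\]
Hence $\bar q_{y'}$ is the translate of $\bar q_y$ by a vector of Cameron--Martin norm at most $\|R\|\,|y'-y|_{\mathrm c}$.

\emph{Upper bound.} Assume that $k_\mu$, $k_\nu$ and $\mathcal T$ are finite. The measure $\mu(dx)q_x(dy)$ has divergence $k_\mu$ from $\pi_\rf$. Disintegrate it as $(\mu q)(dy)\,\kappa_y(dx)$. The chain rule in the other order gives
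\begin{equation}\label{eq:posterior}
\int\KL(\kappa_y|\bar q_y)\,d(\mu q)(y)\le k_\mu .
\end{equation}
Let $(Y,Y')$ be a coupling of $\mu q$ and $\nu$ with $\tau:=\frac12\E|Y'-Y|_{\mathrm c}^2<\infty$. Both laws are absolutely continuous with respect to $\nu_\rf$, so $Y,Y'\in\mathcal Y$ almost surely. Given $(Y,Y')$, draw $X$ from $\kappa_Y$. The law $\pi$ of $(X,Y')$ belongs to $\Pi(\mu,\nu)$, and the conditional law of $X$ given $Y'$ is $\E[\kappa_Y|Y']$. The chain rule and the convexity of relative entropy give
\[
\KL(\pi|\pi_\rf)\le k_\nu+\E\KL(\kappa_Y|\bar q_{Y'}).
\]
By \eqref{eq:shift}, Minkowski's inequality and \eqref{eq:posterior},
\[
\E\KL(\kappa_Y|\bar q_{Y'})\le\E\Big[\Big(\sqrt{\KL(\kappa_Y|\bar q_Y)}+\frac{\|R\|}{\sqrt2}|Y'-Y|_{\mathrm c}\Big)^2\Big]\le\big(\sqrt{k_\mu}+\|R\|\sqrt\tau\big)^2 .
\]
Taking the infimum over $(Y,Y')$ proves \eqref{eq:upper}. Its right-hand side is at most $k_\nu+2(k_\mu+\mathcal T)$, which proves \eqref{eq:twosided}.

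Finally, a measure with finite divergence from a Gaussian measure has a finite second moment, by Fernique's theorem and the variational formula. So $W^\eps(\mu,\nu)$ is finite exactly when $\mathcal K$ is.
\end{proof}

\subsection{Gaussian marginals}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose the cost is finite. Lemma \ref{lem:exist} gives $\mu\sim\mu_\rf$ and $\nu\sim\nu_\rf$. The constraints \eqref{eq:constraints} give $\delta=Dw$ and $\Delta=DZ+Z^*D$, with
\[
Z=LaR+\tfrac12(LaL^*+\Omega-I)D .
\]
This operator is Hilbert--Schmidt, so $\mathcal E_1<\infty$ by \eqref{eq:rangecrit}.

Conversely, suppose that the three conditions hold. Then $k_\mu$ and $k_\nu$ are finite by Theorem \ref{thm:fh}. By Theorem \ref{thm:general}, it suffices to prove that $\mathcal T<\infty$. Using \eqref{eq:rangecrit}, write $\delta=Dw$ and $\Delta=DZ+Z^*D$ with $Z$ Hilbert--Schmidt. The operators $b_t:=(1-t)b_0+tb$, for $t\in[0,1]$, are bounded below by a common positive multiple of the identity. Let $T_t$ be the bounded operators solving the linear differential equation
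\[
\dot T_t=DZb_t^{-1}T_t,\qquad T_0=I .
\]
Both $t\mapsto T_tb_0T_t^*$ and $t\mapsto b_t$ solve the linear equation $\dot\beta_t=DZb_t^{-1}\beta_t+\beta_tb_t^{-1}Z^*D$ with $\beta_0=b_0$. Therefore $T_1b_0T_1^*=b$. Moreover $T_1=I+D\Theta$, where $\Theta:=Z\int_0^1b_t^{-1}T_t\,dt$ is Hilbert--Schmidt.

Let $Y$ have law $\mu q$. Under this law, $\eta$ has mean $R^*m$ and covariance $b_0$. Since $\Theta$ is Hilbert--Schmidt, $\Xi:=w+\Theta(\eta-R^*m)$ is a well-defined Gaussian vector in $H_2$, with
\[
\E\|\Xi\|^2=\|w\|^2+\tr(\Theta b_0\Theta^*)<\infty .
\]
The vector $Y':=Y+B_\rf^{1/2}D\Xi$ is Gaussian. Its mean is $y_\rf+B_\rf^{1/2}(R^*m+Dw)=y_\nu$, and its covariance is $B_\rf^{1/2}T_1b_0T_1^*B_\rf^{1/2}=B$. So $Y'$ has law $\nu$, and $\mathcal T\le\frac12\E\|\Xi\|^2<\infty$.
\end{proof}

\subsection{References for which the criteria are automatic}

\begin{cor}\label{cor:classes}
Fix a Gaussian reference and $\eps>0$.
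\begin{enumerate}
\item[(i)] The cost is finite for all Gaussian $\mu\sim\mu_\rf$ and $\nu\sim\nu_\rf$ if and only if $\|R\|<1$.
\item[(ii)] Potentials exist for all Gaussian $\mu,\nu$ of finite cost if and only if $\ran D$ is closed, that is, if and only if $1$ is not an accumulation point of the spectrum of $|R|$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\|R\|<1$, then $e_k$ decays geometrically. If $\ran D$ is closed, then $D=D^2D^\dagger$ for a bounded operator $D^\dagger$. In that case $\ran D=\ran D^2$ and $\mathcal D_1=\mathcal D_2$, so $\mathcal E_1<\infty$ implies $\mathcal E_2<\infty$.

For the converses, take $\mu=\mu_\rf$ and let $\nu$ be the translate of $\nu_\rf$ by $B_\rf^{1/2}n$. Then $\delta=n$ and $\Delta=0$. If $\|R\|=1$, the self-adjoint operator $D$ is not invertible, hence not onto, and any $n\notin\ran D$ gives an infinite cost. If $\ran D$ is not closed, take $n=Dw$ with $w\in H_0\setminus\ran D$. Then $n\in\ran D\setminus\ran D^2$, so the cost is finite and there are no potentials.
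\end{proof}

In finite dimension, $\ran D$ is closed and $|R|^k$ converges geometrically to the orthogonal projection $P$ onto $\ker D$. The condition $\mathcal E_1<\infty$ then reduces to $P\delta=0$ and $P\Delta P=0$. Theorem \ref{thm:main} thus also solves the Euclidean problem for singular reference covariances.

\section{Trajectory reconstruction: references with correlation one}\label{sec:traj}

The reconstruction method of \cite{fgp,gp} starts from marginals $\mu_j$ at times $t_1<\dots<t_N$ and from a Gaussian process $(Z_t)$. It solves \eqref{eq:problem} between $\mu_j$ and $\mu_{j+1}$, with the law of $(Z_{t_j},Z_{t_{j+1}})$ as reference, and then concatenates the solutions into a Markov chain. Theorem \ref{thm:general} decides whether each step is possible, for any Gaussian process and any marginals. For Gaussian marginals, Theorem \ref{thm:main} gives the transitions. We describe two situations in which $\|R\|=1$.

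\subsection{A Wiener process as reference}

Let $Z_t=Z_0+W_t$, where $Z_0$ has law $N(0,A_0)$ and $W$ is an independent $H$-valued Wiener process with trace-class covariance $\Gamma$. Let $\pi_\rf$ be the law of $(Z_0,Z_1)$. Then $B_\rf=A_0+\Gamma$ and $B_\rf^{1/2}D^2B_\rf^{1/2}=\Gamma$. Hence $\|R\|<1$ if and only if $A_0\le\kappa\Gamma$ for some constant $\kappa$.

Here $|\cdot|_{\mathrm c}$ is the Cameron--Martin norm of $N(0,\Gamma)$, and $\mu q=\mu*N(0,\Gamma)$. By Theorem \ref{thm:general}, two marginals with $k_\mu,k_\nu<\infty$ can be joined at finite cost exactly when $\mu*N(0,\Gamma)$ and $\nu$ are at finite quadratic Wasserstein distance for this norm.

Suppose now that $H$ is infinite-dimensional, and that $A_0$ and $\Gamma$ are diagonal in a common basis, with positive eigenvalues $\lambda_j$ and $\gamma_j$. Then $R$ is diagonal with entries $\rho_j=(\lambda_j/(\lambda_j+\gamma_j))^{1/2}$. Summing over $k$ in \eqref{eq:series} gives, for $p=1,2$,
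\[
\mathcal E_p=\sum_j\frac{\delta_j^2}{(1-\rho_j^2)^p}+\sum_{i,j}\frac{\Delta_{ij}^2}{(1-\rho_i^2\rho_j^2)^p}.
\]
Take $\gamma_j=j^{-r}\lambda_j$ with $r>0$, and $\mu=\mu_\rf$. Let $\nu$ be centered, with diagonal covariance $(1+j^{-s})(\lambda_j+\gamma_j)$, where $s>1/2$. Then $\nu\sim\nu_\rf$, and $\mathcal E_p$ converges exactly when $\sum_jj^{pr-2s}$ does. All three regimes occur:
\begin{center}
\begin{tabular}{ll}
$1<2s\le1+r$: & both marginal entropies are finite, but the cost is infinite;\\
$1+r<2s\le1+2r$: & the solution is given by \eqref{eq:V} and has no potentials;\\
$1+2r<2s$: & the solution is given by \eqref{eq:V} and has potentials.
\end{tabular}
\end{center}

\subsection{Adjacent segments of a continuous process}

Let $(G_t)_{t\in[0,2]}$ be a real, centered Gaussian process with continuous paths and $\Var G_1>0$. Take $H=L^2[0,1]$, and let $\pi_\rf$ be the joint law of the segments $(G_t)_{t\in[0,1]}$ and $(G_{1+t})_{t\in[0,1]}$. The averages of $G$ over $[1-t,1]$ and over $[1,1+t]$ both converge to $G_1$ in $L^2$ as $t\to0$. So $G_1=\xi(u)=\eta(v)$ for some $u$ and some $v\ne0$. The equality $\iota_1u=\iota_2v$ forces $Dv=0$.

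Thus $\ker D\neq\{0\}$ and $\|R\|=1$, whatever the regularity of $G$. Both terms of \eqref{eq:V} are needed here. The first keeps the optimal coupling consistent on the information that the two segments share, and the second acts on the remaining directions.

\section{Discussion}

For Gaussian data, problem \eqref{eq:problem} is now solved in all cases. The marginal constraints \eqref{eq:constraints} are quadratic in $L$ and include a positivity requirement. Nevertheless, finiteness of the cost and existence of potentials are both linear conditions on the discrepancy $(\delta,\Delta)$, by \eqref{eq:rangecrit}. They require this discrepancy to be small in the directions where the reference is nearly deterministic. Corollary \ref{cor:classes} shows that the strict contractivity assumed in earlier work is exactly the condition under which finiteness can be checked on each marginal separately.

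For non-Gaussian marginals we have characterized finiteness only. We do not claim that the constant $3$ in \eqref{eq:twosided} is optimal, and we leave open the analogue of Theorem \ref{thm:dual}.

\appendix

\section{Proofs related to the dual variables}\label{app:dual}

The first lemma replaces measurable potentials by quadratic ones. Its proof borrows from ergodic theory the link between coboundaries and tight partial sums \cite{moore}.

\begin{lem}\label{lem:split}
Let $\chi=\zeta(\ell)+\frac12\mathcal Q(\Lambda)$, with $\ell\in\mathcal H$ and $\Lambda$ self-adjoint and Hilbert--Schmidt on $\mathcal H$. Then $\chi=f(x)+g(y)$ holds $\pi_\rf$-almost surely for some Borel $f,g:H\to\mathbb R$ if and only if
\begin{equation}\label{eq:split}
\ell=\iota_1u+\iota_2v\qquad\text{and}\qquad\Lambda=\iota_1\phi\iota_1^*+\iota_2\psi\iota_2^*
\end{equation}
for some vectors $u,v$ and some self-adjoint Hilbert--Schmidt operators $\phi,\psi$.
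\end{lem}

\begin{proof}
The variables $\xi(u)$ and $\mathcal Q(\iota_1\phi\iota_1^*)$ are functions of $x$, while $\eta(v)$ and $\mathcal Q(\iota_2\psi\iota_2^*)$ are functions of $y$. So \eqref{eq:split} is sufficient.

Conversely, let $\chi=f(x)+g(y)$. Consider the Markov chain $X_0,Y_0,X_1,Y_1,\dots$ that starts from $\mu_\rf$ and alternates the kernels $q$ and $\bar q$ of Section \ref{sec:finite}. Each pair $(X_k,Y_k)$ and $(X_{k+1},Y_k)$ has law $\pi_\rf$. The whole family is Gaussian, because each step adds an independent Gaussian vector to an almost sure limit of affine functions of the current state. Almost surely,
\[
F_j:=\sum_{k=0}^{j-1}\big[\chi(X_k,Y_k)-\chi(X_{k+1},Y_k)\big]=f(X_0)-f(X_j).
\]
The right-hand side shows that $(F_j)$ is tight. The left-hand side lies in the Wiener chaoses of order at most two, so $\|F_j\|_4\le3\|F_j\|_2$ by hypercontractivity \cite[Thm.~5.10]{janson}. The Paley--Zygmund inequality gives $\mathbb P(F_j^2\ge\frac12\E F_j^2)\ge1/324$. With tightness, this implies $\kappa:=\sup_j\|F_j\|_2<\infty$.

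Let $f_M$ and $g_M$ be the truncations of $f$ and $g$ to $[-M,M]$. Truncation is odd and $1$-Lipschitz, so $|f_M(x)+g_M(y)|\le|\chi|$. Hence $f_M+g_M\to\chi$ in $L^2(\pi_\rf)$ as $M\to\infty$. The Lipschitz property also gives $\|f_M(X_0)-f_M(X_j)\|_2\le\kappa$.

Let $\mathcal X_1$ and $\mathcal X_2$ be the closed subspaces of $L^2(\pi_\rf)$ formed by the functions of $x$ and of $y$, with orthogonal projections $\mathsf P_1$ and $\mathsf P_2$. Conditioning on $X_0$ gives $\|f_M-(\mathsf P_1\mathsf P_2)^jf_M\|_2\le\kappa$. By von Neumann's theorem on alternating projections, $(\mathsf P_1\mathsf P_2)^jf_M$ converges to some $h_M\in\mathcal X_1\cap\mathcal X_2$ as $j\to\infty$. The functions $f_M-h_M\in\mathcal X_1$ have norm at most $\kappa$, so they converge weakly to some $\tilde f\in\mathcal X_1$ along a sequence $M\to\infty$. Along the same sequence, $g_M+h_M\in\mathcal X_2$ converges weakly to $\tilde g:=\chi-\tilde f$. Hence $\tilde g\in\mathcal X_2$.

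The chaos expansion of $\tilde f$ with respect to $\xi=\zeta\circ\iota_1$ is also its chaos expansion with respect to $\zeta$. Its first and second components therefore have the form $\zeta(\iota_1u)$ and $\frac12\mathcal Q(\iota_1\phi\iota_1^*)$. The same holds for $\tilde g$ with $\iota_2$. Comparing components in $\chi=\tilde f+\tilde g$ gives \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Let $h,S,w,L,\Omega$ be the parameters of $\pi_\eps$.

\emph{Step 1: reduction to a range condition.} Up to an additive constant, $\langle x-x_\rf,y-y_\rf\rangle$ equals $\frac12\mathcal Q(\iota_1J\iota_2^*+\iota_2J^*\iota_1^*)$. By \eqref{eq:fh},
\[
\log\frac{d\pi_\eps}{d\pi_\rf}-\frac{\langle x-x_\rf,y-y_\rf\rangle}\eps=\zeta(\ell)+\tfrac12\mathcal Q(\Lambda)+\mathrm{const},
\]
where
\[
\ell:=S^{-1}h,\qquad\Lambda:=I-S^{-1}-\eps^{-1}(\iota_1J\iota_2^*+\iota_2J^*\iota_1^*).
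\]
The function $\|x-y\|^2+2\langle x-x_\rf,y-y_\rf\rangle$ is the sum of a function of $x$ and a function of $y$. By Lemma \ref{lem:split}, potentials therefore exist if and only if \eqref{eq:split} holds.

By \eqref{eq:Sinv}, the second block row of $\Lambda$ consists of
\[
\Lambda_{21}=\Omega^{-1}L-\eps^{-1}DJ^*,\qquad\Lambda_{22}=I-\Omega^{-1}.
\]
The adjoint of \eqref{eq:EL} reads $\Lambda_{21}D_*=\Lambda_{22}R^*$. Define $K:=\Lambda_{21}R+\Lambda_{22}D$, a Hilbert--Schmidt operator on $H_2$ with range in $H_0$. Using \eqref{eq:intertwine}, we find
\begin{equation}\label{eq:K}
KR^*=\Lambda_{21}(RR^*+D_*^2)=\Lambda_{21},\qquad KD=\Lambda_{22}(R^*R+D^2)=I-\Omega^{-1}.
\end{equation}
So the second block row of $\Lambda$ is $K\iota_2^*$, while that of $\iota_2\psi\iota_2^*$ is $D\psi\iota_2^*$. A self-adjoint Hilbert--Schmidt operator has the form $\iota_1\phi\iota_1^*$ exactly when its second block row vanishes. Since $\iota_2^*$ is onto, the second condition in \eqref{eq:split} is equivalent to
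\begin{equation}\label{eq:Kpsi}
K=D\psi\quad\text{for some self-adjoint Hilbert--Schmidt operator }\psi .
\end{equation}
In that case $D\psi D=I-\Omega^{-1}$, as stated in the theorem.

The first condition in \eqref{eq:split} says that the second component of $\ell$ lies in $\ran D$. By \eqref{eq:Sinv}, \eqref{eq:K} and the relation $n=R^*m+Dw$, this component is
\[
\Omega^{-1}(w-Lm)=w-Kn-\eps^{-1}DJ^*m .
\]
Under \eqref{eq:Kpsi}, it lies in $\ran D$ if and only if $w$ does. As $w\in H_0$ and $\delta=Dw$, this means $\delta\in\ran D^2$. In view of \eqref{eq:rangecrit}, it remains to prove that \eqref{eq:Kpsi} is equivalent to $\Delta\in\mathcal D_2$.

\emph{Step 2: the Riccati equation.} Let $G:=I-DK$. By \eqref{eq:K},
\[
GD=D\Omega^{-1},\qquad G(R^*+DL)=R^*+\eps^{-1}D^2J^* .
\]
Multiplying the second constraint in \eqref{eq:constraints} by $G$ on the left and by $G^*$ on the right gives
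\[
GbG^*=(R^*+\eps^{-1}D^2J^*)\,a\,(R+\eps^{-1}JD^2)+D^2-DKD^2 .
\]
Since $KD$ is self-adjoint, $DKD^2=D^2K^*D$, and so this operator lies in $\mathcal D_2$. Since $J$ is Hilbert--Schmidt, the first term differs from $R^*aR$ by an element of $\mathcal D_2$. Hence $GbG^*-b_0\in\mathcal D_2$, and
\begin{equation}\label{eq:equiv}
\Delta\in\mathcal D_2\quad\Longleftrightarrow\quad b-GbG^*\in\mathcal D_2 .
\end{equation}
Let $F:=I-\frac12DK$. Expanding the product shows that
\begin{equation}\label{eq:mid}
b-GbG^*=DKbF^*+FbK^*D .
\end{equation}
If \eqref{eq:Kpsi} holds, the right-hand side lies in $\mathcal D_2$, and therefore $\Delta\in\mathcal D_2$.

\emph{Step 3: linearization.} Conversely, suppose that $\Delta\in\mathcal D_2$. The operator $I-\frac12KD=\frac12(I+\Omega^{-1})$ is invertible, and hence so is $F$. Set
\[
K_1:=KF^{-1}=(I-\tfrac12KD)^{-1}K,\qquad\beta:=FbF^* .
\]
Then $K_1$ has range in $H_0$, the operator $K_1D$ is self-adjoint, and $\beta$ is positive and boundedly invertible. By \eqref{eq:equiv} and \eqref{eq:mid},
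\[
DK_1\beta+\beta K_1^*D=b-GbG^*\in\mathcal D_2 .
\]
By Lemma \ref{lem:range}(ii), this operator equals $D^2\theta\beta+\beta\theta D^2$ for some self-adjoint Hilbert--Schmidt $\theta$.

Let $K_2:=K_1-D\theta$. Then $DK_2\beta+\beta K_2^*D=0$, so $\beta^{-1/2}DK_2\beta^{1/2}$ is skew-adjoint. After complexification, its non-zero spectrum is that of $DK_2$, hence that of $K_2D$. But $K_2D=K_1D-D\theta D$ is self-adjoint, and a skew-adjoint operator with real spectrum is zero. Thus $DK_2=0$. Since $K_2$ has range in $H_0$, we get $K_2=0$.

We have shown that $K=K_1F=D\theta F$. Moreover $F^{-1}=I+\frac12DK_1=I+\frac12D^2\theta$. The operator
\[
\psi:=\theta F=\theta\big(I+\tfrac12D^2\theta\big)^{-1}=\big(I+\tfrac12\theta D^2\big)^{-1}\theta
\]
is therefore self-adjoint and Hilbert--Schmidt. This proves \eqref{eq:Kpsi}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Let $\gamma$ be a Gaussian measure on a separable Hilbert space. Let $\zeta$ be an isometry from a Hilbert space $\mathcal H$ onto the closure in $L^2(\gamma)$ of the centered continuous linear functionals. For a self-adjoint Hilbert--Schmidt operator $\Lambda=\sum_i\lambda_i\,p_i\otimes p_i$, with $(p_i)$ orthonormal, set
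\[
\mathcal Q(\Lambda):=\sum_i\lambda_i\big(\zeta(p_i)^2-1\big).
\]
The map $\mathcal Q$ is a linear bijection onto the second Wiener chaos \cite{janson}.

\begin{thm}[Feldman--H\'ajek; see {\cite[Ch.~2 and 6]{bogachev}}]\label{thm:fh}
A Gaussian measure $\gamma'$ is either singular with respect to $\gamma$ or equivalent to it. The equivalent ones correspond bijectively to the pairs $(h,S)\in\mathcal H\times\mathcal G(\mathcal H)$. Under $\gamma'$, the family $\zeta$ is then Gaussian, $\zeta(p)$ has mean $\langle h,p\rangle$, and $\zeta(p)$ and $\zeta(q)$ have covariance $\langle p,Sq\rangle$. Moreover,
\begin{equation}\label{eq:fh}
\log\frac{d\gamma'}{d\gamma}=\zeta(S^{-1}h)+\tfrac12\mathcal Q(I-S^{-1})+\mathrm{const},\qquad 2\KL(\gamma'|\gamma)=\|h\|^2+\Ent(S).
\end{equation}
\end{thm}

\begin{thm}[Talagrand \cite{talagrand}; Feyel and \"Ust\"unel \cite{feyel}]\label{thm:talagrand}
Let $|\cdot|_\gamma$ be the Cameron--Martin norm of $\gamma$, taken to be infinite outside the Cameron--Martin space. For every probability measure $\kappa$,
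\[
\inf_{\pi\in\Pi(\gamma,\kappa)}\frac12\int|y'-y|_\gamma^2\,d\pi(y,y')\le\KL(\kappa|\gamma).
\]
\end{thm}

We use Douglas' lemma \cite{douglas} in the following form. If two bounded operators $X,Y$ with values in the same Hilbert space satisfy $\kappa^{-1}YY^*\le XX^*\le\kappa YY^*$ for some $\kappa>0$, then $\ran X=\ran Y$.

\begin{lem}\label{lem:range}
Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $H_2$.
\begin{enumerate}
\item[(i)] The equivalence \eqref{eq:rangecrit} holds for $p=1,2$, for all $\delta\in H_2$ and all $\Delta\in\mathcal S$.
\item[(ii)] If $\beta$ is positive and boundedly invertible on $H_2$, then $\mathcal D_2=\{D^2\theta\beta+\beta\theta D^2:\theta\in\mathcal S\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $t\in[0,1]$ and $p=1,2$, we have $\sum_k(k+1)^{p-1}t^k=(1-t)^{-p}$. By the spectral theorem, every positive contraction $T$ on a Hilbert space satisfies
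\begin{equation}\label{eq:spectral}
\sum_{k\ge0}(k+1)^{p-1}\langle T^kv,v\rangle<\infty\quad\Longleftrightarrow\quad v\in\ran(I-T)^{p/2}.
\end{equation}
With $T=R^*R$, this gives the condition on $\delta$.

Let $l$ and $r$ be left and right multiplication by $D^2$ on the space of all Hilbert--Schmidt operators on $H_2$. They are commuting positive contractions, and symmetric polynomials in $l,r$ preserve $\mathcal S$. The operator $T:=(I-l)(I-r)$ is a positive contraction on $\mathcal S$, and $\langle T^k\Delta,\Delta\rangle_\HS=\||R|^k\Delta|R|^k\|_\HS^2$.

The space $\mathcal D_p$ is the range of the map $X:Z\mapsto D^pZ+Z^*D^p$, which takes values in $\mathcal S$. Its adjoint is $\theta\mapsto2D^p\theta$, so $XX^*=2(l^p+r^p)$ on $\mathcal S$. On $[0,1]^2$, both $s^p+t^p$ and $(s+t-st)^p$ lie between $\max(s,t)^p$ and $4\max(s,t)^p$. By the joint spectral theorem, $XX^*$ and $(I-T)^p$ are comparable. Douglas' lemma gives $\mathcal D_p=\ran(I-T)^{p/2}$, and \eqref{eq:spectral} gives the condition on $\Delta$.

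(ii) Put $\sigma:=\beta^{-1/2}D^2\beta^{-1/2}$. Multiply the elements of both sets by $\beta^{-1/2}$ on each side, and substitute $Z'=\beta^{1/2}Z\beta^{-1/2}$ and $\theta'=\beta^{1/2}\theta\beta^{1/2}$. The two sets become the ranges of the maps
\[
X:Z'\mapsto\sigma Z'+Z'^*\sigma\qquad\text{and}\qquad Y:\theta'\mapsto\sigma\theta'+\theta'\sigma,
\]
where $Z'$ is any Hilbert--Schmidt operator and $\theta'\in\mathcal S$. Let $l$ and $r$ now denote left and right multiplication by $\sigma$. On $\mathcal S$ we have $XX^*=2(l^2+r^2)$ and $YY^*=(l+r)^2$. Hence $YY^*\le XX^*\le2YY^*$, and Douglas' lemma shows that the two ranges coincide.
\end{proof}

\end{document}
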